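\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\begin{document}

\title{Stability of Modular Neural Control:\\ A Short Proof via Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Slotine, and Pham state that two inequalities on the input gradients of each control network make a hierarchical neural controller contracting. We give a short, self-contained proof. With the integrated error as a coordinate, the closed loop is a cascade of damped oscillators. Maximizing their energies shows that an equilibrium is the only trajectory that can stay in a compact part of the region for all past and future time. Linearizing at this one point gives incremental exponential stability. The proof needs no theorem on combinations of contracting systems and no estimate of the couplings. The original statement has to be made precise in three ways: the transformation layers do not depend on the state, the region is convex, and the estimate is uniform over compact sets. Explicit examples show that the theorem is false if any one of these is dropped.
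\end{abstract}

\section{Introduction}

A control policy trained by reinforcement learning need not be stable. Song, Slotine, and Pham \cite{song} address this by placing independent networks between two linear layers that make the dynamics triangular. Their main result, the Stability Theorem of \cite[Sec.~II-D]{song}, asserts that two linear constraints on each network Jacobian then make the closed loop contracting.

Their argument derives approximate differential dynamics, regroups them into $2\times2$ blocks, infers contraction of each block from its eigenvalues, and invokes the theorem on hierarchical combinations from \cite{lohmiller}. The eigenvalue step is valid for constant blocks. For a nonlinear plant or policy the blocks vary along the trajectory, and the step can fail (Section~\ref{ex2}).

We work with the nonlinear equations instead. The two constraints say that each subsystem has positive damping and positive stiffness, so it loses mechanical energy. This brings all trajectories close to one point, and eigenvalues are needed only there.

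\subsection{Technical contributions}

The main contribution is the proof in Appendix~\ref{proof}. It covers nonlinear plants and policies in every dimension, under the two original constraints. It does not assume that an equilibrium exists or that the region is invariant.

We also settle how the theorem must be read. \emph{In its broadest literal reading it is false.} We prove it under the three conventions of Section~\ref{conv} and give counterexamples for each. In particular, the guarantee does not extend to layers recomputed from the current state, as in the implementation of \cite{song}.

\subsection{Related work}

\subsubsection{Neural and integral control}
The architecture, the triangular structure, and the constraints are due to \cite{song}. We refer to its arXiv version, and we know of no other proof of its theorem. Lyapunov analysis of integral control under derivative bounds appears in \cite{zhaoguo,zhaozhuguo} for non-affine plants with linear gains, and in \cite{cui} for monotone neural controllers.

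\subsubsection{Cascades and contraction}
Our ingredients are classical. The energy is that of a damped oscillator, and its use is a form of LaSalle's invariance argument \cite{lasalle}. Global stability from Hurwitz Jacobians, including the triangular case and the failure of the eigenvalue test for periodic coefficients, goes back to Markus and Yamabe \cite{markus}. Closest to our induction is the argument of Ofir, Margaliot, Levron, and Slotine \cite[Prop.~3]{ofir}, which excludes periodic orbits from a cascade one level at a time. See also \cite{welde} for cascades with bounded trajectories. Passing from convergence to incremental stability or a contraction metric on compact sets is a known idea \cite{ruffer,giesl}. None of these results is assumed below.

\subsection{Paper organization}
\begin{enumerate}
\item Dynamic decomposition and the theorem.
\item Implementation and limitations.
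\item Examples 1--3: necessity of the conventions.
\item Concluding remarks.
\item Appendix: definitions and proofs.
\end{enumerate}

\section{Dynamic decomposition}

This section gives (i) the closed loop, (ii) its form in the auxiliary space, and (iii) the theorem.

\subsection{Closed loop and conventions}\label{conv}

Let $y,u,s\in\mathbb R^n$, and let the plant $f$ and the policy $\pi$ be $C^1$. The closed loop has state $\xi=(y,s)$ and equations
\begin{equation}\label{loop}
\dot y=f(y,u),\quad \dot s=z=T_yy,\quad u=T_a\pi(z,s).
\end{equation}
The policy inputs $z$ and $s$ are called $\mathbf s_1$ and $\mathbf s_2$ in \cite{song}. Put
\begin{equation}
\Lambda=T_y\frac{\partial f}{\partial y}T_y^{-1},\qquad
R=T_y\frac{\partial f}{\partial u}T_a,
\end{equation}
evaluated at the state and control of \eqref{loop}.

The statement in \cite{song} does not say what the layers may depend on, what a region is, or how uniform the estimate is. We use the following conventions.
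\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item The layers $T_y,T_a$ are continuous functions of time, common to all trajectories. The derivation in \cite{song} uses this when it takes $\delta z=T_y\delta y$ and $\delta u=T_a\delta a$.
\item A region $\Omega\subseteq\mathbb R^{2n}$ is a convex set with nonempty interior. Thus the segment joining two states stays where the constraints hold.
\item The estimate concerns trajectories in a compact subset of $\Omega$, on which the overshoot constant may depend. The constants in \cite[Apps.~B, C]{song} likewise depend on the initial values and on a bound for the transient.
\end{enumerate}

In \cite{song}, $T_y$ diagonalizes $\partial f/\partial y$, so $\Lambda$ is diagonal. The other layer is $T_a=QP$, where $P$ reverses the order of the coordinates and $(PT_y\,\partial f/\partial u)^T=QU$ is a QR decomposition. (The transpose is as in \cite[App.~C]{song}.) Hence $T_a$ is orthogonal and $R=PU^TP$ is upper triangular. We use only these consequences of the construction.

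\subsection{Oscillators in the auxiliary space}

When both layers are constant, the state $x=(z,s)$ obeys
\begin{equation}\label{osc}
\dot z=h(z,s),\qquad \dot s=z,
\end{equation}
where $h(z,s)=T_yf(T_y^{-1}z,T_a\pi(z,s))$. The chain rule gives, with no approximation,
\begin{equation}\label{jac}
h_z=\Lambda+R\frac{\partial\pi}{\partial z},\qquad
h_s=R\frac{\partial\pi}{\partial s}.
\end{equation}
For independent networks the two policy Jacobians are diagonal, so $h_z$ and $h_s$ are upper triangular. Their diagonal entries are exactly the quantities constrained in \cite{song}.

\subsection{Stability of the hierarchy}

\underline{Stability Theorem (proof in Appendix~\ref{proof}):}
Assume (C1) and (C2). Suppose there are $N\ge0$ and $\alpha>0$ such that, for all $t\ge N$ and $\xi\in\Omega$,
\begin{itemize}
\item $T_y$ is constant and invertible, and $T_a$ is orthogonal;
\item $\Lambda$ and $R$ are upper triangular;
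\item the $i$th component of $\pi$ has the form $\pi^i(z_i,s_i)$;
\item for every $i$,
\begin{equation}\label{constraints}
\frac{\partial\pi^i}{\partial z_i}R_{ii}+\Lambda_{ii}<-\alpha,\qquad
\frac{\partial\pi^i}{\partial s_i}R_{ii}<-\alpha.
\end{equation}
\end{itemize}
Then there is $\beta>0$ with the following property. For every compact $K\subseteq\Omega$ there is $C$ such that any two trajectories that stay in $K$ from a time $t_0\ge0$ onward satisfy
\begin{equation}\label{ies}
\|\xi_1(t)-\xi_2(t)\|\le Ce^{-\beta(t-t_0)}\|\xi_1(t_0)-\xi_2(t_0)\|
\end{equation}
for all $t\ge t_0$. Differential displacements $\delta\xi$ along such a trajectory satisfy the same bound.

\smallskip
This is incremental exponential stability, the notion of stability adopted in \cite{song} (see Appendix~\ref{def}). If $K$ is forward invariant, it also gives a contraction metric on $K$ (Appendix~\ref{metric}).

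\section{Implementation and limitations}

\subsection{Unbounded regions}

In a compact region one takes $K=\Omega$. One may instead restrict only $y$, or work globally with bounded couplings as in \cite{song}. In both cases the set $K$ comes for free.

\underline{Corollary (proof in Appendix~\ref{bounded}):}
Under the hypotheses of the theorem, consider trajectories that lie in a fixed bounded set during $[0,N]$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\Omega=Y\times\mathbb R^n$ and their $y$ components stay in a fixed compact subset of $Y$; or
\item $\Omega=\mathbb R^{2n}$ and the couplings $R_{ij}$, $i<j$, are bounded.
\end{enumerate}
Then they all stay in one compact subset of $\Omega$, so \eqref{ies} holds for them with a common $C$.

\subsection{Limitations}

\paragraph{State-dependent layers}
If $T_a$ is a $C^1$ function of $y$, its derivative enters $h_z$ but is missing from \eqref{constraints}. A valid test is to apply the theorem to the plant $\tilde f(y,a)=f(y,T_a(y)a)$ with identity input layer.

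\paragraph{Size of the constants}
The rate $\beta$ can be any positive number below the decay rate of the linearization at the equilibrium. The constant $C$ comes from compactness and is not explicit.

\section{Example 1: Necessity of\\ state-independent layers}

Take $n=2$, $T_y=I$, and
\begin{gather*}
f_1=u_1-1,\qquad f_2=u_2\cos y_2-u_1\sin y_2,\\
\pi^1=1-y_1-s_1,\qquad \pi^2=-s_2.
\end{gather*}
The QR rule, applied at the current state, gives
\[
T_a=\begin{bmatrix}\cos y_2&-\sin y_2\\ \sin y_2&\cos y_2\end{bmatrix},\quad
R=\begin{bmatrix}\cos y_2&-\sin y_2\\0&1\end{bmatrix},
\]
and $\Lambda=\operatorname{diag}(0,-\pi^1)$. So \eqref{constraints} holds near the origin with $\alpha=1/2$. However, the closed loop is
\begin{align*}
\dot y_1&=-y_1-s_1+O(y_2^2+s_2^2),&\dot s_1&=y_1,\\
\dot y_2&=-s_2,&\dot s_2&=y_2.
\end{align*}
Let $V(y_1,s_1)$ be a strict quadratic Lyapunov function for the linear part of the first line. For small $\epsilon$, the region $\{V\le\epsilon^2,\ y_2^2+s_2^2\le\epsilon^2\}$ is compact and convex. It is forward invariant because $\dot V\le-c\epsilon^2+O(\epsilon^3)$ on $V=\epsilon^2$, for some $c>0$. The origin is an equilibrium and $y_2^2+s_2^2$ is conserved, so \eqref{ies} fails.

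\section{Example 2: Necessity of convexity}\label{ex2}

Differentiation shows that the periodic function $w(t)=\sin t\,\exp(-\frac1{16}\sin2t)$ solves
\begin{equation}\label{hill}
\begin{gathered}
\ddot w+\tfrac14\dot w+q(t)w=0,\\
q(t)=\tfrac{65}{64}-\tfrac12\sin2t-\tfrac1{16}\sin^4t.
\end{gathered}
\end{equation}
Here $|q-1|\le35/64$. Thus the eigenvalues stay uniformly in the left half-plane, and yet a solution does not decay. This is the difficulty with the eigenvalue step in \cite{song}.

To realize \eqref{hill} in a closed loop, note that $w$ changes sign after half a period. It therefore has a periodic primitive $\sigma$, which we take with mean zero. The curve $\Gamma:(y,s)=(w,\sigma)$ is smooth, simple, and closed, since $\sigma$ is strictly monotone on each of the two arcs $w>0$ and $w<0$, and $(\dot w,w)\ne0$.

Along $\Gamma$, prescribe for $\pi$ the value $\dot w$ and the gradient $(-1/4,-q)$. By \eqref{hill}, these agree with differentiation along $\Gamma$. Extending affinely along the normals and cutting off gives a smooth $\pi$ with these data. For $f(y,u)=u$ and $T_y=T_a=1$, the constraints hold with $\alpha=1/5$ on a compact annulus around $\Gamma$. But $\Gamma$ is a periodic orbit, so \eqref{ies} fails.

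\section{Example 3: Necessity of compactness}

\subsection{No uniform constant on the whole space}

Choose a smooth $\psi$ with $|\psi|\le35/64$ such that $\psi(v)=0$ for $v\le0$ and $\psi(v)=q(-\log v)-1$ for $v\ge1$. Take $T_y=T_a=I$ and
\begin{align*}
f_1&=-\tfrac14y_1+u_1+\psi(u_2)\sin u_1,&\pi^1&=-s_1,\\
f_2&=-y_2+u_2,&\pi^2&=-y_2-s_2.
\end{align*}
The hypotheses hold on $\mathbb R^4$ with $\alpha=1/5$, and $R$ is bounded.

Let $\tau$ be a positive multiple of the period of $w$, and start from $y=(0,-e^\tau)$, $s=0$. Then $y_1=s_1=0$ for all time. Also $\dot u_2=-u_2$, so $u_2=e^{\tau-t}$. On $[0,\tau]$, a displacement of the first subsystem alone therefore obeys \eqref{hill}. The displacement $(\delta y_1,\delta s_1)=(\dot w,w)$ returns to its initial value at time $\tau$. If \eqref{ies} held on $\mathbb R^4$ with one $C$, difference quotients would give $1\le Ce^{-\beta\tau}$ for arbitrarily large $\tau$, which is impossible.

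\subsection{No estimate for unbounded trajectories}

In an autonomous system, a trajectory that approaches its own unit time shift exponentially is bounded, because its unit increments are summable. So the conclusion itself forces boundedness.

The constraints alone do not. Take $f(y,u)=u$, $T_y=T_a=1$, and a smooth policy equal to $1/y-y-s$ near the closed convex region $\{y>0,\ ys\ge1/2\}$. The constraints hold with $\alpha=1/2$. On the boundary, $\frac{d}{dt}(ys)=y^2+s^2-\frac12>0$, so the region is forward invariant. Solutions exist for all $t\ge0$ because $\dot y\le1/y-y$. All of them are unbounded because $\frac{d}{dt}s^2=2ys\ge1$.

\section{Concluding remarks}

The constraints of \cite{song} work because the closed loop is eventually an autonomous cascade of damped oscillators. On a trajectory confined for all time, the upstream oscillators are exactly at rest, which is why the couplings never enter the proof. For layers that vary with the state, the constraints must be imposed on the total derivatives.

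\section{Appendix}

\subsection{Incremental exponential stability}\label{def}

We call a family of trajectories incrementally exponentially stable if every pair satisfies \eqref{ies} with common constants. When the integrator starts from $s(0)=0$, the initial distance is $\|y_1(0)-y_2(0)\|$. The controls obey the same bound with a larger $C$, because $u$ is a Lipschitz function of $\xi$ on compact sets, uniformly in $t$.

Besides elementary calculus and the basic theory of ordinary differential equations, we use only Lyapunov's lemma: if all eigenvalues of $H$ have negative real parts, then $MH+H^TM\prec0$ for some $M\succ0$.

\subsection{Proof of the Stability Theorem}\label{proof}

\subsubsection{The loop is autonomous after time $N$}

Fix $t_1\ge N$ and an interior point $(y,s)$ of $\Omega$, with control $u$ at time $t_1$. By \eqref{constraints}, $R$ and $\partial\pi/\partial s$ are invertible. By the inverse function theorem, at every time $t\ge N$ near $t_1$ the same $u$ is produced at some $(y,s')\in\Omega$. With $B=T_y\frac{\partial f}{\partial u}(y,u)$, both $BT_a(t_1)$ and $BT_a(t)$ are then invertible and upper triangular. So $T_a(t_1)^{-1}T_a(t)$ is orthogonal and triangular, that is, a diagonal matrix of signs. By continuity it is $I$. Hence $T_a$ is constant on $[N,\infty)$.

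From now on we use the coordinates $x=(T_y(N)y,s)$, which affects only $C$. For $t\ge N$ the loop is \eqref{osc}. By \eqref{jac} and \eqref{constraints}, on $\Omega$,
\begin{equation}\label{tri}
\begin{gathered}
\text{$h_z$ and $h_s$ are upper triangular,}\\
\text{with negative diagonal entries.}
\end{gathered}
\end{equation}

\subsubsection{At most one point is confined for all time}

Let $D\subseteq\Omega$ be compact and convex. Let $A$ be the set of points whose trajectories under \eqref{osc} stay in $D$ for all $t\in\mathbb R$. It is compact and invariant in both directions of time. Assuming $A\neq\emptyset$, we show that $(z_i,s_i)$ is constant on $A$ for $i=n,\dots,1$.

Suppose this is known for all indices above $i$. Let $D_i\supseteq A$ be the convex slice of $D$ where those coordinates take their constant values. For $x,x'\in D_i$, the mean value theorem and \eqref{tri} give
\begin{equation}\label{mvt}
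h_i(x)-h_i(x')=-b\,(z_i-z_i')-c\,(s_i-s_i')
\end{equation}
with $b,c>0$ depending on $x,x'$. So on $D_i$ we may write $h_i=g(z_i,s_i)$, with $g$ strictly decreasing in each argument.

At the points of $A$ where $s_i$ is smallest and largest, $z_i=\dot s_i=0$. The segment between them lies in $D_i$. Hence $k(\sigma)=-g(0,\sigma)$ is defined, continuous, and strictly increasing on $[\min_As_i,\max_As_i]$. On $A$, define the energy
\begin{equation}\label{energy}
E=\tfrac12z_i^2+\int^{s_i}k(\sigma)\,d\sigma .
\end{equation}
By \eqref{mvt},
\[
\dot E=z_i\,[g(z_i,s_i)-g(0,s_i)]=-b\,z_i^2 .
\]

Let $\bar x$ maximize $E$ on $A$. Going backward in time from $\bar x$, the energy can neither fall nor exceed its maximum, so it is constant. Thus $z_i\equiv0$ on the past of $\bar x$, which gives $\bar z_i=0$ and $k(\bar s_i)=-\dot z_i=0$. For every $x\in A$ we now have
\[
0\ge E(x)-E(\bar x)=\tfrac12z_i^2+\int_{\bar s_i}^{s_i}k(\sigma)\,d\sigma .
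\]
Since $k$ increases strictly through zero at $\bar s_i$, this forces $(z_i,s_i)=(0,\bar s_i)$. The induction is complete.

So $A$ is a single equilibrium $x^*$. Any two equilibria in $\Omega$ lie in a common $D$, so $x^*$ does not depend on $D$.

\subsubsection{Linearization at that point}

If no trajectory stays in a compact subset of $\Omega$, there is nothing to prove. Otherwise take $K$ containing a forward trajectory, and let $D$ be its convex hull. Let $\phi_t$ be the flow of \eqref{osc}, and let $S$ be the set of points whose forward orbits stay in $D$. The sets $\phi_t(S)$, $t\ge0$, are nonempty, compact, and nested, and their intersection is $A$. Hence $A=\{x^*\}$, and $\phi_t(S)$ eventually lies in any given ball around $x^*$.

The Jacobian $J$ of \eqref{osc} has characteristic polynomial
\[
\det(\lambda^2I-\lambda h_z-h_s)=\prod_i\big(\lambda^2-(h_z)_{ii}\lambda-(h_s)_{ii}\big).
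\]
Each factor has positive coefficients, so all roots have negative real parts. Choose $\beta>0$ such that this remains true for the eigenvalues of $J(x^*)+\beta I$. This choice is independent of $K$. By Lyapunov's lemma and continuity, there are $M\succ0$ and a ball around $x^*$ on which
\[
MJ+J^TM\preceq-2\beta M .
\]
By the previous paragraph, there is $T\ge N$ such that every trajectory staying in $K$ from time $t_0$ lies in this ball from time $t_0+T$ onward. By compactness, the Jacobian of the closed loop satisfies $MJ+J^TM\preceq2LM$ on $D$ at all times, including $t<N$, for some $L\ge0$.

The difference $\Delta$ of two such trajectories obeys $\dot\Delta=\bar J\Delta$, where $\bar J$ is the average of $J$ over the segment joining them. So $\|\Delta\|_M=(\Delta^TM\Delta)^{1/2}$ grows at rate at most $L$ until $t_0+T$, and decays at rate at least $\beta$ afterward:
\[
\|\Delta(t)\|_M\le e^{(L+\beta)T}e^{-\beta(t-t_0)}\|\Delta(t_0)\|_M .
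\]
This is \eqref{ies}. For a differential displacement, replace $\bar J$ by $J$. \hfill$\blacksquare$

\subsection{A contraction metric}\label{metric}

Let $K$ be forward invariant, and choose $T_1>0$ with $Ce^{-\beta T_1}\le1/2$. Let $\Phi(\tau,t)$ be the transition matrix of the differential dynamics along the trajectory through $(\xi,t)$. As in standard converse theorems, set
\[
W(\xi,t)=\int_t^{t+T_1}\Phi(\tau,t)^T\Phi(\tau,t)\,d\tau .
\]
The Jacobian is bounded on $K$, so $W$ is bounded and uniformly positive definite. Along trajectories,
\begin{align*}
\tfrac{d}{dt}\big(\delta\xi^TW\delta\xi\big)
&=\|\delta\xi(t+T_1)\|^2-\|\delta\xi(t)\|^2\\
&\le-\tfrac34\|\delta\xi(t)\|^2 .
\end{align*}
Thus $K$ is a contraction region in the sense of \cite{lohmiller}.

\subsection{Proof of the Corollary}\label{bounded}

Work with $t\ge N$, and suppose inductively that the coordinates with index above $i$ are bounded. All bounds below are uniform over the trajectories considered.

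\subsubsection{Restricted $y$}
We have $\|z\|\le Z$ for some $Z$. After setting $s_1,\dots,s_i$ to zero, $|h_i|$ is bounded by some $H$, by continuity. Triangularity and \eqref{constraints} then give
\[
\operatorname{sign}(s_i)\,\dot z_i\le H-\alpha|s_i|\qquad(s_i\ne0).
\]
If $|s_i(t)|>Z+(H+2Z)/\alpha$, then $|s_i|>(H+2Z)/\alpha$ throughout $[t,t+1]$. So $z_i$ changes by more than $2Z$ on that interval, which is impossible. Hence $s_i$ is bounded.

\subsubsection{Whole space}
The coordinates with index above $i$ form an autonomous system satisfying \eqref{tri}. By Appendix~\ref{proof}, they converge exponentially to its equilibrium. Let $g(z_i,s_i)$ be $h_i$ with those coordinates fixed at their limits. For $j>i$, the derivatives of $h_i$ in $(z_j,s_j)$ are bounded while $(z_j,s_j)$ is bounded. Indeed, $\partial f/\partial y$ is diagonal in the auxiliary coordinates for the construction of \cite{song}, so these derivatives equal $R_{ij}\nabla\pi^j$. (If $\Lambda$ is only triangular, its entries $\Lambda_{ij}$, $i<j$, count among the couplings that are assumed bounded.) Hence
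\[
|\dot z_i-g(z_i,s_i)|\le\gamma e^{-\beta t}
\]
for some $\gamma,\beta>0$. For $i=n$ the left side is zero.

Define $E$ by \eqref{energy} with $k=-g(0,\cdot)$. Since $k'\ge\alpha$, the sublevel sets of $E$ are bounded. Finally,
\[
\dot E\le-\alpha z_i^2+\gamma e^{-\beta t}|z_i|\le\frac{\gamma^2}{4\alpha}e^{-2\beta t}.
\]
So $E$ is bounded above, and $(z_i,s_i)$ exists and is bounded for all $t\ge N$. \hfill$\blacksquare$

\end{document}
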